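\documentclass[10pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,fullpage,times,algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Approximate maximum entropy inside the exponential family:\\ a threshold at accuracy $n^{-1/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Risteski showed that pairwise moments on $\{-1,1\}^n$ can be matched up to constant factors by an efficiently sampleable distribution of linear entropy. Their distribution is the sign of a Gaussian, whereas maximum entropy distributions are Ising models. We show that an Ising model can meet the same guarantee up to an additive error $O(\sqrt{\log n/n})$. The model can be found and sampled in polynomial time, and its matrix of potentials has operator norm $O(\log n)$. If we drop the requirements on entropy and norm, $O(n)$ samples suffice to fit the pairwise moments of \emph{any} distribution to this accuracy, with no multiplicative loss.

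We also prove a lower bound that matches up to a factor of $\log n$. With potentials of norm $O(\log n)$, fitting given moments to accuracy $o(1/\sqrt{n\log n})$ is NP-hard. With arbitrary potentials, accuracy $o(1/n)$ is NP-hard. Both statements tolerate a relative error that the sign of a Gaussian achieves with no additive error. At these accuracies an efficient algorithm has to leave the exponential family.
\end{abstract}

\section{Introduction}

\textbf{Maximum entropy principle} Among distributions on $\{-1,1\}^n$ with prescribed pairwise moments in the interior of the feasible set, the one of largest entropy is an Ising model
\[
\mu_J(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j\Big)
\]
\citep{jaynes}. Passing from moments to potentials is intractable in general \citep{bgs,montanari}. \citet{lr} gave an efficient substitute. Given a correlation matrix $\Sigma$, they output the signs of a sample from $\mathcal N(0,\Sigma+\beta I)$. This multiplies each off-diagonal moment by a factor between $\frac{2/\pi}{1+\beta}$ and $\frac1{1+\beta}$, and they prove that the entropy is $\Omega(n)$ for fixed $\beta>3^{-1/2}$.

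They attribute the escape from hardness to two relaxations: the moments are only approximate, and the output need not be an Ising model. The second has a cost. An Ising model is the maximum entropy distribution for its own moments, so it retains Jaynes's justification even when those moments are slightly off. The sign of a Gaussian does not. This leads to the question we study:

\emph{How accurately can an efficient algorithm match pairwise moments if it has to output an Ising model?}

\textbf{A threshold} For potentials of polylogarithmic norm, the answer is $n^{-1/2}$ up to logarithmic factors. Above this accuracy, the theorem of Li and Risteski holds inside the exponential family. We store linearly many perturbed samples as the ground states of a small fraction of the spins. These spins then act as a hidden variable for the others, which supply the entropy. The resulting model may be far from the maximum entropy distribution for the \emph{given} moments, which is why earlier hardness results do not exclude it.

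Below this accuracy, the potentials have to carry information about the true maximum entropy. We construct moments for which one linear function of any valid $J$ decides an NP-hard problem.

\section{Statements of results and prior work}\label{s:results}

Throughout, $J$ is symmetric with zero diagonal, $\|\cdot\|$ is the Euclidean or operator norm, logarithms are natural, and $n$ is large. We write $M(\nu)=\E_\nu[xx^\top]$ and call such a matrix \emph{realizable}. The binary entropy function is $h$.

\textbf{Approximate maximum entropy with Ising models} The first result concerns moments alone.

\begin{thm}\label{t:any}
There is a randomized polynomial-time algorithm that takes $O(n)$ independent samples from an arbitrary distribution $\mu$ on $\{-1,1\}^n$ and, with probability $1-O(1/n)$, outputs $J$ with
$\max_{i,j}|M(\mu_J)_{ij}-M(\mu)_{ij}|=O(\sqrt{\log n/n})$.
\end{thm}

The potentials in this theorem are exponentially large. Giving up a factor arbitrarily close to $1$ in the moments yields small potentials and linear entropy.

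\begin{thm}[Main, upper bound]\label{t:main}
Fix $\rho,\gamma\in(0,1)$ and let $p=(1-\sqrt\rho)/2$. There is a randomized polynomial-time algorithm that takes $O(n)$ independent samples from an arbitrary distribution $\mu$ on $\{-1,1\}^n$ and, with probability $1-O(1/n)$, outputs $J$ such that:
\begin{enumerate}
\item $|M(\mu_J)_{ij}-\rho M(\mu)_{ij}|=O(\sqrt{\log n/n})$ for all $i\ne j$;
\item $H(\mu_J)\ge(1-\gamma)h(p)\,n$;
\item $\|J\|=O(\log n)$;
\item $\mu_J$ is within total variation distance $n^{-10}$ of a polynomial-time sampler, which is also output.
\end{enumerate}
\end{thm}

Take $\mu$ to be the law of the signs of $\mathcal N(0,\Sigma)$, which has moments $\frac2\pi\arcsin\Sigma_{ij}$ \citep{gw}, and take $\rho=1/(1+\beta)$ and $\gamma=1/5$. When $\beta\ge3^{-1/2}$ we have $p>0.1$ and $h(p)>0.32$, so we obtain the following.

\begin{cor}
Fix $\beta>0$. Given a positive semidefinite $\Sigma$ with unit diagonal, one can find in randomized polynomial time an efficiently sampleable Ising model whose $(i,j)$ moment, for all $i\neq j$, is within $O(\sqrt{\log n/n})$ of a number between $\frac{2/\pi}{1+\beta}\Sigma_{ij}$ and $\frac1{1+\beta}\Sigma_{ij}$. Its entropy is $\Omega(n)$, and is at least $n/4$ if $\beta\ge3^{-1/2}$.
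\end{cor}

For comparison, the entropy bound of \citet{lr} is at most $n/25$.

Our starting point is the projection rule for Hopfield networks \citep{pgd,ks}. For uniformly random patterns, \citet{odlyzko} proved that this rule has no unwanted ground states, and \citet{xie} found the sharp threshold on the number of patterns. Our patterns are perturbations of arbitrary vectors and can be strongly correlated. Theorem~\ref{t:any} adapts Odlyzko's union bound to this setting. Theorem~\ref{t:main} has to control the excited states as well. For this we use the small-ball method \citep{km} and the perceptron argument of \citet{novikoff}, viewed as a compression scheme. Algorithms that learn Ising models from samples or from higher moments \citep{bresler,jayakumar} assume that the data come from an Ising model with bounded interactions. We assume nothing about $\mu$.

\textbf{Hardness} The lower bound allows both a relative and an additive error.

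\begin{thm}[Main, lower bound]\label{t:hard}
There are absolute constants $a_0,c_0>0$ such that, for each fixed $a\in(0,a_0]$, the following task is NP-hard for some $\eta=\eta(a)>0$. Given a realizable $\Sigma$ and an efficient sampler realizing it, find $J$ such that for all $i\ne j$,
\begin{equation}\label{e:task}
|M(\mu_J)_{ij}-a\Sigma_{ij}|\ \le\ \frac{c_0\,a}{\log(1/a)}\,|a\Sigma_{ij}|\ +\ \frac{\eta}{\sqrt{n\cdot\min\{n,\,1+\|J\|\}}}\,.
\end{equation}
\end{thm}

The task always has a solution. Mixing the given distribution with the uniform one realizes the moments $a\Sigma_{ij}$ with full support, so some Ising model matches them exactly. Assuming $\mathrm{NP}\ne\mathrm{RP}$, the theorem has two consequences.

First, for every fixed $\rho$, the error in Theorem~\ref{t:main} cannot be improved to $o(1/\sqrt{n\log n})$, even with polynomially many samples. To see this, choose a rational $r\in(0,1]$ with $a=\rho r\le a_0$, and let $\mu$ follow the given sampler with probability $r$ and be uniform otherwise. In the same way, error $n^{-1/2-\Omega(1)}$ is impossible with $\|J\|=n^{o(1)}$, and the error in Theorem~\ref{t:any} cannot be improved to $o(1/n)$.

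Second, the distribution of Li and Risteski has moments
\[
\tfrac2\pi\arcsin\tfrac{\Sigma_{ij}}{1+\beta}=(1+O(a^2))\,a\Sigma_{ij},\qquad a=\tfrac{2/\pi}{1+\beta}.
\]
For every sufficiently large fixed $\beta$, these satisfy \eqref{e:task} without the additive term. No efficient algorithm that outputs an Ising model can do the same.

The closest earlier lower bounds are those of \citet{bgs} for the hard-core model and \citet{montanari} for the fields of an antiferromagnet; see also \citet{sv}. They rule out fully polynomial approximation schemes for the parameters, by reductions from approximate counting. They do not locate the accuracy at which the problem becomes hard. \citet{kurkin} prove that constructing \emph{any} sampler from given moments of order up to three is hard at constant accuracy, and note that resampling matches moments once data are available. In Theorem~\ref{t:hard} the moments are pairwise and a sampler is part of the input, so the difficulty comes entirely from the exponential family.

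\section{Approximate maximum entropy with Ising models}\label{s:upper}

Let $Y\in\{-1,1\}^{n\times T}$ have $T$ samples from $\mu$ as its columns. Let $\Xi$ be obtained by flipping each entry of $Y$ independently with probability $p\le1/2$. We call its columns \emph{patterns}. Given $Y$, its rows $\xi_1,\dots,\xi_n\in\{-1,1\}^T$ are independent. We need to know that a linear combination of the entries of a row is rarely close to $\pm1$.

\begin{obs}\label{o:three}
Let $Z_1,Z_2$ be independent real random variables, with independent copies $Z_1',Z_2'$. For $t\ge0$,
\[
3\Pr[\dist(Z_1+Z_2,\{\pm1\})>t]\ \ge\ \Pr[Z_1'-Z_1>2t]\,\Pr[Z_2'-Z_2>2t].
\]
\end{obs}
\begin{proof}
The sums $Z_1+Z_2$, $Z_1'+Z_2$ and $Z_1'+Z_2'$ have the same law. If both events on the right occur, the sums are pairwise more than $2t$ apart, so at most two of them are within $t$ of $\{\pm1\}$.
\end{proof}

\textbf{Warmup: using only ground states} We begin by making the patterns and their negatives the only likely configurations.

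\begin{proof}[Proof of Theorem~\ref{t:any}]
Take $p=n^{-1/2}$ and $T=\lfloor\kappa n\rfloor$ for a small constant $\kappa$. We first show that for every $Y$, with high probability the only sign vectors in the span of the patterns are the patterns and their negatives.

Fix $c\in\R^T$ with exactly $k\ge2$ nonzero entries. Let $\xi$ be a row of $\Xi$, let $y$ be the same row of $Y$, and put $q=\Pr[\ip\xi c\notin\{\pm1\}]$. We bound $q$ in two ways.

Suppose $k\le1/p$, so that $(1-p)^k\ge1/4$. If $\ip yc\notin\{\pm1\}$, then $q\ge1/4$. If $\ip yc=\sigma\in\{\pm1\}$, then some $s$ in the support has $c_sy_s\ne\sigma$, and flipping only that entry of the support gives a value outside $\{\pm1\}$. In both cases $q\ge p/4$.

For any $k$, split the support into two parts of size at least $k/3$, and let $Z_1,Z_2$ be the corresponding parts of $\ip\xi c$. Two independent copies of $\xi$ differ somewhere in a given part with probability $\Omega(\min\{1,pk\})$. Given the positions where they differ, the signs of the differences are uniform and independent, so $Z_j'>Z_j$ with conditional probability at least $1/4$. Observation~\ref{o:three} gives $q=\Omega(\min\{1,pk\}^2)$.

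Together, the bounds show that $q\ge q_k$, where $nq_k=\Omega(\max\{\sqrt n,k^2\})=\Omega(n^{1/4}k)$ for $k\le\sqrt n$, and $q_k=\Omega(1)$ for $k>\sqrt n$.

An unwanted sign vector in the span is a combination, with nonzero coefficients, of $k\ge2$ linearly independent patterns. These patterns remain independent on some $k$ rows. Those rows and the entries of the sign vector in them determine $c$, and the other rows are independent of this choice. So an unwanted vector exists with probability at most
\[
\sum_{k=2}^T\binom Tk\binom nk2^ke^{-(n-k)q_k}=e^{-\Omega(n^{1/4})}.
\]
Here we bounded the prefactor by $(2n^2)^k$ for $k\le\sqrt n$ and by $4^T\binom nT$ otherwise, and took $\kappa$ small. Also, two patterns agree up to sign with probability at most $2(1-p)^n$, so we may assume that the $2T$ signed patterns are distinct.

Let $P$ be the orthogonal projection onto the span, and let $t(x)=n-x^\top Px$ be the squared distance from $x$ to it. If $t(x)\ne0$, it is a ratio of two positive integer Gram determinants, so $t(x)\ge n^{-T}$ by Hadamard's inequality. Set $K=2n^{T+1}$ and $J_{ij}=2KP_{ij}$ for $i\ne j$. These are rationals of polynomial bit length. Then $\mu_J\propto e^{-Kt(x)}$ is within total variation distance $2^ne^{-2n}$ of the uniform distribution on the signed patterns. By Hoeffding's inequality, with probability $1-O(1/n)$ all off-diagonal moments of the latter are within $O(\sqrt{\log n/T})$ of $(1-2p)^2M(\mu)_{ij}=M(\mu)_{ij}+O(n^{-1/2})$.
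\end{proof}

\subsection{Small potentials and linear entropy}

From now on $p$ is a constant, and implied constants may depend on $p$ and $\gamma$. Let $e_1,\dots,e_T$ be the standard basis of $\R^T$, and put
\[
\mathcal E=\{0,\pm e_1,\dots,\pm e_T\},\qquad d(c)=\dist(c,\mathcal E).
\]
We will show that $\Xi c$ can be near a sign vector only if $d(c)$ is small.\footnote{The point $0$ has to be included. If all samples equal the same vector, a multiple of the average pattern is close to that vector, and its coefficient vector has norm $O(T^{-1/2})$.}

\begin{lem}\label{l:barrier}
There is $\kappa=\kappa(p)\in(0,1)$ with the following property. Let $1\le T\le\kappa m$, and let $\Xi$ be obtained from any fixed $m\times T$ sign matrix by flipping entries independently with probability $p$. With probability at least $1-e^{-\kappa m}$,
\begin{equation}\label{e:barrier}
\|x-\Xi c\|^2\ge\kappa m\,d(c)^2\qquad\text{for all }x\in\{-1,1\}^m,\ c\in\R^T.
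\end{equation}
In that event we also have $\|\Xi c\|^2\ge\kappa m\|c\|^2$ for all $c$.
\end{lem}
\begin{proof}
We first show that for some $\kappa_0=\kappa_0(p)>0$, every row $\xi$ and every fixed $c$ satisfy
\begin{equation}\label{e:small}
\Pr\big[\dist(\ip\xi c,\{\pm1\})\ge\kappa_0d(c)\big]\ge\kappa_0.
\end{equation}
Order the coordinates so that $|c_1|\ge|c_2|\ge\cdots$. Put $c'=c-c_1e_1$ and $r=\dist(c_1,\{0,\pm1\})$, so that $d(c)\le r+\|c'\|$.

Suppose $\|c'\|\le r/4$, and let $u=\E\ip\xi{c'}$. One of $u\pm c_1$ is at distance at least $r$ from $\{\pm1\}$, since otherwise $2c_1$ would be at distance less than $2r$ from $\{0,\pm2\}$. The first entry of $\xi$ selects that sign with probability at least $p$. Independently, Chebyshev's inequality gives $|\ip\xi{c'}-u|\le2\|c'\|\le r/2$ with probability at least $3/4$. When both occur, the distance in \eqref{e:small} is at least $r/2\ge\frac25d(c)$.

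Suppose instead that $\|c'\|>r/4$, so that $d(c)\le5\|c'\|$. Let $Z_1$ and $Z_2$ be the contributions of the odd and the even coordinates to $\ip\xi c$. By the ordering, the restriction of $c$ to either set has squared norm at least $\|c'\|^2/2$. Put $\sigma^2=4p(1-p)$. The variable $V=Z_j'-Z_j$ is symmetric, with
\[
\E V^2\ge\sigma^2\|c'\|^2,\qquad \E V^4\le(3+2/\sigma^2)(\E V^2)^2.
\]
The Paley--Zygmund inequality gives $\Pr[V>\sigma\|c'\|/\sqrt2]\ge\sigma^2/40$, and Observation~\ref{o:three} completes the proof of \eqref{e:small}.

To treat all $c$ at once, note that the set of $\xi$ described in \eqref{e:small} is a Boolean combination of four halfspaces. These sets form a class of VC dimension $O(T)$. We apply the Vapnik--Chervonenkis inequality, whose proof by symmetrization and bounded differences needs only independence of the rows. With probability at least $1-e^{-\kappa_0^2m/8}$, the number of rows in every such set is within $O(\sqrt{mT\log(em/T)})+\kappa_0m/4$ of its mean. If $T/m$ is small enough, every set therefore contains at least $\kappa_0m/2$ rows. This gives \eqref{e:barrier}. For the last claim, replace $c$ by $sc$, divide by $s^2$ and let $s\to\infty$.
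\end{proof}

Next we show that a logarithmic penalty suppresses all excited states together.

\begin{lem}\label{l:count}
Let $T\le m\le n$, let $\Xi\in\{-1,1\}^{m\times T}$ satisfy \eqref{e:barrier}, and put $t(x)=\min_c\|x-\Xi c\|^2$. There is $C=C(\kappa)$ such that for $K\ge C\log n$,
\[
\sum_xe^{-Kt(x)}\le n^{-11},
\]
where the sum is over all sign vectors other than the columns of $\Xi$ and their negatives.
\end{lem}
\begin{proof}
We give each such $x$ a short description. Let $c$ attain $t(x)$, and let $e\in\mathcal E$ be closest to $c$. Then $v=x-\Xi e$ is a nonzero integer vector. Let $\mathbf 1_i$ be the $i$th basis vector of $\R^m$, and define in $\R^{T+m}$
\[
w=\big(\sqrt m\,(c-e),\ x-\Xi c\big),\qquad g_i=\big(\xi_i/\sqrt m,\ \mathbf 1_i\big).
\]
Then $\ip w{g_i}=v_i$ and $\|g_i\|^2\le2$. By \eqref{e:barrier}, $\|w\|^2\le(1+1/\kappa)\,t(x)$.

Start from $w'=0$. As long as some $i$ has $|\ip{w-w'}{g_i}|\ge1/2$, add $\pm g_i/4$ to $w'$, with the sign of that inner product. Each step lowers $\|w-w'\|^2$ by at least $\frac14-\frac18=\frac18$. The number of steps $\ell$ is thus at most $C't(x)$, where $C'=8(1+1/\kappa)$. It is at least $1$ because $v\ne0$. At the end, $v_i$ is the integer nearest to $\ip{w'}{g_i}$. So $x$ is determined by $e$ and a sequence of $\ell$ signed indices, and the sum is at most
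\[
(2T+1)\sum_{\ell\ge1}(2m)^\ell e^{-K\ell/C'}.
\]
This is at most $n^{-11}$ when $C$ is large enough.
\end{proof}

The construction is given in Algorithm~\ref{a:main}. A set in a subscript selects coordinates of a vector or rows of a matrix.

\begin{algorithm}[H]
\caption{An Ising model from samples}\label{a:main}
\begin{algorithmic}[1]
\STATE Let $T=\lfloor\kappa\gamma n/4\rfloor$, with $\kappa$ from Lemma~\ref{l:barrier}. Form $Y$ and $\Xi$ from $T$ samples, using $p=(1-\sqrt\rho)/2$.
\STATE Put each $i\in[n]$ in $A$ independently with probability $\gamma/2$, and let $B=[n]\setminus A$.
\STATE Let $c(x)=(\Xi_A^\top\Xi_A)^{-1}\Xi_A^\top x_A$, $\ \lambda=\operatorname{artanh}\sqrt\rho$, and $K=C\log n$, with $C$ from Lemma~\ref{l:count}.
\STATE Output the coefficients $J_{ij}$ of $x_ix_j$, $i<j$, in the quadratic form
\[
\mathcal H(x)=-K\|x_A-\Xi_Ac(x)\|^2+\lambda\ip{x_B}{Y_Bc(x)}-\frac{\lambda\sqrt\rho}2\|Y_Bc(x)\|^2 .
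\]
\end{algorithmic}
\end{algorithm}

The first term of $\mathcal H$ makes the spins in $A$ select a pattern. The second applies the corresponding sample as a field on $B$. The third prevents the spins in $B$ from pulling $A$ away from the patterns.

\begin{proof}[Proof of Theorem~\ref{t:main}]
With probability $1-e^{-\Omega(n)}$ we have $\gamma n/4\le|A|\le3\gamma n/4$ and $\Xi_A$ satisfies Lemma~\ref{l:barrier}. In particular its columns are linearly independent, so $c(x)$ is defined. Since $x_i^2=1$, we have $\mu_J\propto e^{\mathcal H}$.

\emph{Sampling.} Summing over $x_B$ shows that the probability of $x_A$ is proportional to
\[
e^{-Kt(x_A)}\prod_{i\in B}f\big((Yc(x))_i\big),\qquad f(u)=2\cosh(\lambda u)\,e^{-\lambda\sqrt\rho\,u^2/2},
\]
where $t$ is the squared distance to the column span of $\Xi_A$. The function $f$ is even. Its logarithmic derivative $\lambda(\tanh(\lambda u)-\sqrt\rho\,u)$ is positive on $(0,1)$ and negative on $(1,\infty)$, so $f$ is largest at $\pm1$.

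If $x_A=\pm\Xi_Ae_s$, then $c(x)=\pm e_s$ and the weight of $x_A$ is exactly $f(1)^{|B|}$. By Lemma~\ref{l:count}, all other $x_A$ together have weight at most $n^{-11}f(1)^{|B|}$. Hence $\mu_J$ is within $n^{-11}$ of the following distribution $\pi$. Choose $s\in[T]$ and $\sigma\in\{\pm1\}$ uniformly, set $x_A=\sigma\Xi_Ae_s$, and draw the $x_i$ for $i\in B$ independently with means $\sigma\sqrt\rho\,Y_{is}$.

\emph{Entropy.} Given $x_A=\pm\Xi_Ae_s$, the spins in $B$ are independent and each has entropy $h(p)$. So
\[
H(\mu_J)\ge H(x_B\mid x_A)\ge(1-n^{-11})|B|\,h(p)\ge(1-\gamma)h(p)\,n.
\]

\emph{Moments.} Put $z_{is}=\Xi_{is}$ for $i\in A$ and $z_{is}=\sqrt\rho\,Y_{is}$ for $i\in B$. For $i\ne j$ we have $M(\pi)_{ij}=\frac1T\sum_sz_{is}z_{js}$. Given $A$, the terms are independent, lie in $[-1,1]$ and have mean $\rho M(\mu)_{ij}$. Hoeffding's inequality and a union bound give the first claim of the theorem.

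\emph{Norm.} The first term of $\mathcal H$ is $-K$ times an orthogonal projection. For the other two it suffices to show that $\|Yc(x)\|^2=O(\log n)\|x_A\|^2$ for all real $x$. We use the matrix Chernoff bound \citep{tropp}: if independent $T\times T$ matrices satisfy $0\preceq X_i\preceq I/k$ and $\sum_i\E X_i=I$, then $\sum_iX_i\succeq I/2$ with probability at least $1-Te^{-k/8}$.

Condition on $Y$ only, and let $k=\lceil24\log n\rceil$. Consider the $n$ independent matrices $\mathbf 1[i\in A]\,\xi_i\xi_i^\top$, together with $k$ copies of $TI$. Each has norm at most $T$, and their expected sum $W$ satisfies $W\succeq\frac{\gamma\rho}2Y^\top Y+kTI$. Conjugating by $W^{-1/2}$ and applying the bound gives, with probability at least $1-n^{-2}$,
\[
\tfrac{\gamma\rho}4\,Y^\top Y\preceq\Xi_A^\top\Xi_A+kTI .
\]
Now $\|\Xi_Ac(x)\|\le\|x_A\|$, and Lemma~\ref{l:barrier} gives $\|c(x)\|^2=O(\|x_A\|^2/n)$. The required estimate follows. Deleting the diagonal of a matrix at most doubles its norm, so $\|J\|=O(\log n)$.

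Finally, rounding the entries of $J$ to multiples of $2^{-n}$ affects none of the four conclusions.
\end{proof}

\section{Hardness below the threshold}\label{s:lower}

\textbf{Preliminaries on the variational principle} Write $\ip JE=\sum_{i<j}J_{ij}E_{ij}$. Let $D(\nu)=n\log2-H(\nu)$ be the divergence of $\nu$ from the uniform distribution, and let $F=\log\mathcal Z-n\log2$, where $\mathcal Z$ is the partition function of $\mu_J$. The Gibbs variational principle states that
\begin{equation}\label{e:gibbs}
F=\max_\nu\big\{\ip J{M(\nu)}-D(\nu)\big\},
\end{equation}
with the maximum attained at $\mu_J$. In particular $F\ge0$. A single spin of mean $m$ has divergence
\[
\mathcal I(m)=\sum_{\ell\ge1}\frac{m^{2\ell}}{2\ell(2\ell-1)}=\frac{m^2}2+\frac{m^4}{12}+O(m^6).
\]

The reduction groups the spins into large blocks. The target moments fix the second moments of the block means, so to leading order, maximizing entropy amounts to minimizing their fourth moments. We will arrange that this minimum is NP-hard to approximate and can be read from $J$.

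We have to control the effect of errors in the moments even when $J$ is large. The sign of a Gaussian does this when used as a test distribution in \eqref{e:gibbs}.

\begin{lem}\label{l:test}
If $E$ is symmetric with zero diagonal and $\|E\|\le1/4$, then $|\ip JE|\le F+2\|E\|_F^2$.
\end{lem}
\begin{proof}
Let $Q_{ij}=\sin(\pi E_{ij}/2)$. The operator norm is submultiplicative under entrywise products, so $\|Q\|\le\sinh(\pi/8)<1/2$. The law $\nu$ of the signs of $\mathcal N(0,I+Q)$ has off-diagonal moments $E_{ij}$. By data processing,
\[
D(\nu)\le\mathrm{KL}\big(\mathcal N(0,I+Q)\,\|\,\mathcal N(0,I)\big)=-\tfrac12\log\det(I+Q)\le\tfrac12\|Q\|_F^2\le2\|E\|_F^2 .
\]
We used $\operatorname{tr}Q=0$ and the inequality $u-\log(1+u)\le u^2$ for $|u|\le1/2$. Apply \eqref{e:gibbs}, and repeat with $-E$.
\end{proof}

\subsection{Sparse moments with a hard fourth-moment problem}

We use a standard consequence of the PCP theorem \citep{petrank,fhks}. For some constant $\alpha_0>0$, it is NP-hard to distinguish, among graphs of bounded degree, those that are 3-colorable (YES) from those in which every 3-coloring leaves at least an $\alpha_0$ fraction of the edges monochromatic (NO).

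The moments below have to be computable without knowing a coloring. We achieve this by permuting the colors at random, as in the zero-knowledge protocol of \citet{gmw}.

\begin{lem}\label{l:gadget}
There are constants $\Delta$ and $\alpha\in(0,1)$ and a polynomial-time map from such graphs to matrices $U$ with the following properties. Each of the $N$ rows of $U$ has exactly six nonzero entries, all $\pm1$. Each row of $R=UU^\top/6$ has at most $\Delta$ nonzero entries. Moreover:
\begin{itemize}
\item in the YES case, $R$ is realizable;
\item in the NO case, every random $v\in\R^N$ with $\max_{r,r'}|\E v_rv_{r'}-R_{rr'}|\le\alpha$ has $\avg_r\E v_r^4\ge1+\alpha$.
\end{itemize}
\end{lem}
\begin{proof}
A \emph{label} of an edge is one of the six proper colorings of its two endpoints. The columns of $U$ are indexed by pairs consisting of an edge and a label. There are two kinds of rows.
\begin{itemize}
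\item For an edge $e$ and $z\in\{-1,1\}^6$, the row $(e,z)$ equals $z$ on the labels of $e$ and is zero elsewhere.
\item For a vertex $w$, an ordered pair $e\ne e'$ of edges at $w$, and a color $j$, the row $(w,e,e',j)$ is the indicator of the two labels of $e$ that give $w$ the color $j$ and the four labels of $e'$ that do not.
\end{itemize}
Since the degree is bounded, the rows of $R$ are sparse and $N$ is proportional to the number of edges.

In the YES case, apply a uniformly random permutation of the colors to a proper coloring. For each edge $e$, let $\phi_e\in\R^6$ be the indicator of its label multiplied by an independent random sign, and let $\phi=(\phi_e)_e$. Each label is uniform, so $\E\phi\phi^\top=I/6$. The support of every row of $U$ contains exactly one nonzero entry of $\phi$. Thus $U\phi$ is a sign vector with second moments $R$.

For the NO case, define linear maps by
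\[
\phi(v)_e=\frac1{64}\sum_zv_{(e,z)}\,z,\qquad Lv=v-U\phi(v).
\]
We have $\phi(Uy)=y$ for all $y$, so $LU=0$ and $LRL^\top=0$. Every row and column of $L$ has $O(1)$ nonzero entries, each of size $O(1)$. In particular $\|L\|=O(1)$.

We claim that $\|Lv\|^2=\Omega(N)$ for every sign vector $v$. Suppose $Lv$ vanishes on all rows $(e,z)$ of an edge $e$. Then $y=\phi(v)_e$ has $\ip zy=\pm1$ for every $z$. Averaging the second and fourth powers over $z$ gives $\sum_iy_i^2=1$ and $3-2\sum_iy_i^4=1$, so $y$ is the signed indicator of one label. If two such edges $e,e'$ give a common vertex $w$ different colors, and $j$ is the color given by $e$, then $U\phi(v)$ is an even integer in row $(w,e,e',j)$. So $Lv$ is nonzero in that row.

Call a vertex \emph{good} if $Lv$ vanishes on all rows indexed by that vertex and on all rows $(e,z)$ of its edges. The edges at a good vertex agree on its color, and adjacent good vertices get different colors. In the NO case there must therefore be $\Omega(N)$ vertices that are not good, and hence $\Omega(N)$ nonzero entries in $Lv$. These entries are multiples of $1/64$, which proves the claim.

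Now let $v$ be random as in the statement. Then
$\E\|Lv\|^2=\operatorname{tr}\big(L(\E vv^\top-R)L^\top\big)=O(\alpha N)$.
Apply the claim to $\sign v$, with $\sign0=1$, and use the triangle inequality and $\|L\|=O(1)$. For a small enough constant $\alpha$ we get $\E\|v-\sign v\|^2\ge3\alpha N$. Finally,
\[
v_r^4=(v_r^2-1)^2+2v_r^2-1\ge(|v_r|-1)^2+2v_r^2-1,
\]
so $\avg_r\E v_r^4\ge3\alpha+2(1-\alpha)-1=1+\alpha$.
\end{proof}

\subsection{Reading the answer from the potentials}

\begin{proof}[Proof of Theorem~\ref{t:hard}]
Let $\zeta\le1/100$ be a small absolute constant, to be fixed at the end. Implied constants in this proof depend only on $\Delta$ and $\alpha$. Put $a_0=6\zeta$ and
\[
b=a/6\le\zeta,\qquad k=\Big\lceil\frac{8\log(1/b)}{\zeta b^2}\Big\rceil,\qquad \eta=\zeta b^2,\qquad c_0=\zeta^2/200 .
\]
These choices give
\begin{equation}\label{e:param}
\frac1k\le\frac{\log(k+1)}k\le\zeta b^2,\qquad \frac{c_0\,a}{\log(1/a)}\,b\le\frac\zeta k .
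\end{equation}

\emph{The instance.} Take $U$ and $R$ from Lemma~\ref{l:gadget}, and use $n=Nk$ spins in $N$ blocks of size $k$. Let $S_{ij}=R_{rr'}$ when $i$ is in block $r$ and $j$ is in block $r'$.

Suppose $v$ is a random vector with $\E vv^\top=R$ and $|v_r|\le\sqrt6$, and let $0\le s\le1/6$. Define $\nu_{v,s}$ by drawing $v$ and then drawing the spins independently, with mean $\sqrt s\,v_r$ in block $r$. Its off-diagonal moments are $sS_{ij}$. By convexity of $D$,
\begin{equation}\label{e:ref}
D(\nu_{v,s})/n\le\avg_r\E\,\mathcal I(\sqrt s\,v_r).
\end{equation}
The choice $v^0=U\sigma/\sqrt6$, with $\sigma$ a uniform sign vector, is available for every graph. The input is the sampler $\nu_{v^0,1/6}$ and its moment matrix $\Sigma$. Thus $a\Sigma_{ij}=bS_{ij}$ for $i\ne j$.

Let $J$ satisfy \eqref{e:task}. We show that the number
\[
X=b\ip JS/n
\]
separates the YES case from the NO case.

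\emph{Errors in the moments.} Put $\Lambda=\min\{n,1+\|J\|\}$. Call a symmetric matrix $E$ with zero diagonal \emph{admissible} if
\[
|E_{ij}|\le\frac\zeta k\,\mathbf 1[S_{ij}\ne0]+\frac\eta{\sqrt{n\Lambda}}\qquad\text{for all }i\neq j.
\]
By \eqref{e:task} and \eqref{e:param}, the off-diagonal part of $M(\mu_J)-bS$ is admissible. We claim that every admissible $E$ satisfies
\begin{equation}\label{e:err}
|\ip JE|=O\big(\zeta(F+b^2n)\big).
\end{equation}
Write $E=E'+E''$ according to the two terms of the bound. Each row of $E'$ has at most $\Delta k$ nonzero entries, so $\|E'\|\le\Delta\zeta$ and $\|E'\|_F^2\le\Delta\zeta^2n/k$. Lemma~\ref{l:test} applied to $E'/(4\Delta\zeta)$ gives $|\ip J{E'}|=O(\zeta(F+n/k))$.

Next, $\|E''\|_F^2\le\eta^2n/\Lambda$. Split the spectral decomposition of $E''$ as $E_1+E_2$, where $E_1$ contains the eigenvalues of absolute value at most $\eta$. The off-diagonal part of $E_1/(8\eta)$ has norm at most $1/4$, so Lemma~\ref{l:test} gives $|\ip J{E_1}|\le8\eta(F+n)$. If $\Lambda=n$, then $\|E''\|_F\le\eta$ and $E_2=0$. Otherwise $\|J\|\le\Lambda$, and the nuclear norm of $E_2$ is at most $\|E''\|_F^2/\eta\le\eta n/\Lambda$. In that case $|\ip J{E_2}|=\frac12|\operatorname{tr}JE_2|\le\eta n$. Adding the three bounds proves \eqref{e:err}.

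\emph{Block means.} Draw $x$ from $\mu_J$, and let $m_r$ be the average of the spins in block $r$. By admissibility and \eqref{e:param},
\begin{equation}\label{e:second}
\E\,m_rm_{r'}=bR_{rr'}+O(\zeta b^2)\qquad\text{for all }r,r'.
\end{equation}
The vector $m$ takes at most $(k+1)^N$ values. Given $m$, block $r$ has at most $2^ke^{-k\mathcal I(m_r)}$ configurations. Hence
\begin{equation}\label{e:Dmu}
D(\mu_J)/n\ \ge\ \avg_r\E\,\mathcal I(m_r)-\zeta b^2\ \ge\ \frac b2+\frac{b^2}{12}-O(\zeta b^2),
\end{equation}
where the last step uses $\E m_r^4\ge(\E m_r^2)^2$ and $R_{rr}=1$.

\emph{The free energy is small.} The equality case of \eqref{e:gibbs}, together with \eqref{e:err} and \eqref{e:Dmu}, gives
\[
F\le nX-nb/2+O\big(\zeta(F+b^2n)\big).
\]
Testing \eqref{e:gibbs} on $\nu_{v^0,2b}$ and using \eqref{e:ref} gives $2nX\le F+nb+O(b^2n)$. Therefore $F\le F/2+O(\zeta F)+O(b^2n)$, and for small $\zeta$ we conclude that $F=O(b^2n)$.

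The bound in \eqref{e:err} is thus $O(\zeta b^2n)$. Suppose the off-diagonal moments of a distribution $\nu$ differ from those in $sS$ by an admissible matrix. Comparing $\nu$ with the maximizer $\mu_J$ in \eqref{e:gibbs} yields
\begin{equation}\label{e:key}
\Big(\frac sb-1\Big)X\le\frac{D(\nu)-D(\mu_J)}n+O(\zeta b^2).
\end{equation}
We use this with $s=(1\pm\tau)b$, where $\tau=\alpha/4$.

\emph{The YES case.} Let $v$ be a random sign vector realizing $R$, and take $\nu=\nu_{v,s}$ with $s=(1+\tau)b$. By \eqref{e:ref}, $D(\nu)/n\le s/2+s^2/12+O(b^3)$. Since $b\le\zeta$, inequalities \eqref{e:Dmu} and \eqref{e:key} give
\begin{equation}\label{e:yes}
X\le\frac b2+\frac{2+\tau}{12}\,b^2+O(\zeta b^2).
\end{equation}

\emph{The NO case.} Define $\nu$ as follows. Draw $x$ from $\mu_J$, permute each block independently and uniformly, and multiply each spin by an independent sign of mean $\sqrt{1-\tau}$. The matrix $S$ and the convex set of admissible matrices are invariant under these permutations. So \eqref{e:key} applies with $s=(1-\tau)b$.

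To bound $D(\nu)$, condition on $m$. The blocks are then independent. Before the noise, block $r$ is uniform on the configurations with average $m_r$. Under the product measure with mean $m_r$, this average is the most likely of $k+1$ values. So the law of the block is pointwise at most $k+1$ times that product measure.

After the noise, the law of the block is at most $k+1$ times the product measure with mean $\sqrt{1-\tau}\,m_r$, and the two have the same one-spin marginals. Its divergence from uniform is therefore at most $\log(k+1)+k\,\mathcal I(\sqrt{1-\tau}\,m_r)$. By convexity,
\[
D(\nu)/n\le\avg_r\E\,\mathcal I(\sqrt{1-\tau}\,m_r)+\zeta b^2 .
\]
The series for $\mathcal I$ has nonnegative coefficients, so
\[
\mathcal I(m_r)-\mathcal I(\sqrt{1-\tau}\,m_r)\ge\frac\tau2m_r^2+\frac{\tau(2-\tau)}{12}m_r^4 .
\]
By \eqref{e:second}, Lemma~\ref{l:gadget} applies to $m/\sqrt b$ when $\zeta$ is small, and gives $\avg_r\E m_r^4\ge(1+\alpha)b^2$. Insert these estimates and the first inequality of \eqref{e:Dmu} into \eqref{e:key}, and divide by $-\tau$:
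\begin{equation}\label{e:no}
X\ge\frac b2+\frac{(2-\tau)(1+\alpha)}{12}\,b^2-O(\zeta b^2).
\end{equation}

We have $(2-\tau)(1+\alpha)-(2+\tau)\ge\alpha$. For a small enough absolute constant $\zeta$, the ranges \eqref{e:yes} and \eqref{e:no} are thus separated by $\Omega(b^2)$. Comparing $\ip JS/n$ with a fixed rational number decides the coloring problem.
\end{proof}

\section{Conclusion}

The approximate maximum entropy principle of \citet{lr} can be realized by efficiently sampleable Ising models at an additive cost of $O(\sqrt{\log n/n})$. For models whose potentials have logarithmic norm, this accuracy of moment matching is optimal up to a factor of $\log n$, unless $\mathrm{NP}=\mathrm{RP}$. Below it, signs of Gaussians solve a problem that is NP-hard within the exponential family.

Two cases remain open. For potentials of unrestricted size, our bounds place the best accuracy between $1/n$ and $\sqrt{\log n/n}$. Also, the relative error allowed in Theorem~\ref{t:hard} covers what the Gaussian construction attains for large $\beta$, but not the full factor of $\pi/2$ in its stated guarantee. We do not know whether an efficient algorithm can find an Ising model within that wider range with no additive error.

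\end{document}
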